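\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{A doubly exponential approximation ratio for linear programming with diagonal linear networks under a local stepsize rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ghosal and Mazumder proposed solving linear programs by gradient descent on a diagonal linear network, with the cost vector encoded in a small initialization. They gave a stepsize rule, computed from the current iterate, under which the loss decreases at every step. We study the cost of the resulting solution as the initialization vanishes. If the rule is scaled by $\gamma\in(0,1]$, the worst-case approximation ratio over strictly feasible, full-rank programs with $n$ variables and positive costs is $\exp(\gamma 2^{\Theta(n)})$. The ratio is therefore bounded independently of the data, but a constant ratio requires scaling the rule down exponentially. The extreme instances have coefficients of doubly exponential magnitude; coefficients with $O(n)$ bits already give ratio $2^n$. For basis pursuit with $p$ features, uniform initialization and a constant stepsize that obeys the rule throughout, the worst-case ratio is linear in $p$ up to logarithmic factors, for each fixed $\gamma$.
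\end{abstract}

\section{Introduction}

When a loss has many minimizers, the training algorithm decides which one is returned. Diagonal linear networks are among the few models in which this decision can be described exactly, at least for gradient flow \cite{woodworth}. Wang, Ghosal and Mazumder \cite{wgm} used this description to design an algorithm for the linear program (LP)
\begin{equation}\label{lp}
\OPT:=\min_x~c^\T x\quad{\rm s.t.}~~Ax=b,~x\ge0,
\end{equation}
with $A\in\R^{m\times n}$ and $c>0$. They substitute $x=u\circ u$ and run gradient descent (GD) on $f(u)=\frac12\|A(u\circ u)-b\|_2^2$ from $u^0=\exp(-c/(2\lambda))$. The cost enters only through $u^0$. Gradient flow from this point finds the solution of \eqref{lp} with an entropy penalty of weight $\lambda$, whose cost tends to $\OPT$ as $\lambda\to0$.

Two stepsize conditions appear in \cite{wgm}. The first is the local rule
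\begin{equation}\label{rule}
\eta_k\le\frac1{M(x^k)},\qquad M(x):=\max\big\{4\|A^\T(b-Ax)\|_\infty,\ 5L\|x\|_\infty\big\},\qquad L:=\|A\|_2^2 .
\end{equation}
It guarantees descent and bounded iterates. It is also used in their experiments, where it is found to be very conservative. The second condition asks for a constant stepsize $\eta$ below a threshold that depends on the inverses of all bases of $A$. Under this condition, \cite[Theorem 3.5]{wgm} shows that discretization perturbs the cost vector by $O(\eta)$, with a data-dependent constant that is not explicit. So the guarantee on the cost does not cover the rule that is easy to implement, and we ask:
\begin{itemize}
\item How far from optimal can the limit of GD be under the local rule? By how much must the rule be scaled down for GD to solve the LP?
\end{itemize}

\subsection*{Our contributions}

All results concern the limit $\lambda\to0$ on a fixed instance with $b\neq0$, full row rank and a strictly feasible point. The right side of \eqref{rule} is multiplied by a factor $\gamma\in(0,1]$.

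\smallskip\noindent
$\bullet$ For all large $n$, we construct an LP with at most $n$ variables on which the stepsizes $\eta_k=\gamma/M(x^k)$ give approximation ratio at least $\exp(\gamma n^{-5}2^{n/4})$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). Its coefficients may be doubly exponential in magnitude. With $O(n)$-bit coefficients the ratio can still be $2^n$, even for $\gamma=2^{-\lceil n/5\rceil}$.

\smallskip\noindent
$\bullet$ For every instance, and all stepsizes that obey the scaled rule and are bounded away from zero, the ratio is at most $\exp(15\gamma\sqrt n\,2^{n/2})$ (Theorem~\ref{thm:upper}). No condition number appears. Hence the largest $\gamma$ that guarantees a constant ratio is $2^{-\Theta(n)}$. We do not determine the constant in the exponent, which lies between $1/4$ and $1/2$.

\smallskip\noindent
$\bullet$ For basis pursuit with $p$ features, uniform initialization and a constant stepsize obeying the scaled rule, the ratio is at most $1+\frac43\gamma p$ and can be $\Omega(\gamma^5p/\log^4p)$ (Theorem~\ref{thm:constant}). In our example GD misses a $2$-sparse interpolator and puts weight at least $1/2$ on each of the other $p-2$ features.

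\subsection*{Related Works}

For gradient flow, the only error is the one due to a nonzero initialization. Sharp bounds on it are given in \cite{wind,matt}. Entropic mirror descent, whenever it converges to a feasible point, has the same limit as the flow; see \cite{malitsky}. The error studied here is specific to the GD discretization and remains when the initialization vanishes.

The effect of the stepsize on the selected solution was studied in \cite{nacson}. The closest work to ours, besides \cite{wgm}, is that of Even, Pesme, Gunasekar and Flammarion \cite{even}. They describe the limit of GD by an effective initialization, determined by a trajectory-dependent \emph{gain}, and explain that an uneven gain produces a weighted $\ell_1$ bias that can harm sparse recovery. The vector $w$ below is a rescaled gain. Their convergence theorem restricts the stepsize through the size of an interpolator, whereas \eqref{rule} sees only the current iterate. Sanyal, Jacobs and Burkholz \cite{sanyal} refine this description for large stepsizes and bound the recovery error in terms of quantities accumulated along the run. To our knowledge, the worst-case approximation ratio under a descent rule has not been bounded before, from either side.

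Our proofs pass to a limit in which GD jumps between saddle points. For gradient flow this limit was developed in \cite{berthier,pesme,zhao}. We need a version for stepsizes that do not vanish, without genericity assumptions. In dual variables, the limit for the flow is a steepest ascent path in a polyhedron, as in the gravitational method \cite{chang}. Exponentially long paths are known for that method \cite{morin}, for the simplex method \cite{klee} and for the Lasso \cite{mairal}, and a chain of saddles can delay GD exponentially \cite{du}. Our construction also contains a Klee--Minty cube. A long path alone is not enough for our purpose: we need the residual to have exponentially large total variation, and the cube to keep working in spite of its own discretization error.

\section{Reparametrized gradient descent with local stepsizes}

The following assumption is in force throughout. Apart from excluding the trivial case $b=0$, it is the setting of \cite{wgm}.

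\begin{assumption}\label{ass}
We have $c>0$ and $b\ne0$, the matrix $A$ has full row rank, and $Ax=b$ for some $x>0$.
\end{assumption}

Scalar functions act on vectors elementwise. In terms of $x^k=u^k\circ u^k$, GD reads
\begin{equation}\label{gd}
x^0=e^{-c/\lambda},\qquad x^{k+1}=x^k\circ(1_n+2\eta_kg^k)^2,\qquad g^k:=A^\T v^k,\qquad v^k:=b-Ax^k.
\end{equation}
We call a run \emph{$\gamma$-admissible} if $\inf_k\eta_k>0$ and $\eta_k\le\gamma/M(x^k)$ for all $k$, and \emph{admissible} if this holds with $\gamma=1$. The function $M$ is continuous and bounded away from zero on $\R^n_+$.

We use two facts from \cite[Lemmas 2.1 and 3.2]{wgm}, valid for all positive stepsizes satisfying \eqref{rule}. First,
\begin{equation}\label{descent}
f(u^k)-f(u^{k+1})\ge\eta_kQ(x^k),\qquad Q(x):=\sum_i x_i\big(A^\T(b-Ax)\big)_i^2 .
\end{equation}
Second, since $0<x^0\le1_n$, the iterates stay in a compact set that depends only on $A$ and $b$. In particular, the choice $\eta_k=\gamma/M(x^k)$ is $\gamma$-admissible.

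Let $\cV:=\{b-Ax: x\ge0,\ Q(x)=0\}$ be the set of residuals at stationary points. If $Q(x)=0$, then $Ax$ is the projection of $b$ onto the span of the columns in the support of $x$. Hence $|\cV|\le2^n$.

\subsection{The limit of vanishing initialization}

The discretization error of one step is measured by
\[
\phi(\eta,g):=g-\frac{\log(1+2\eta g)}{2\eta}=2\eta g^2\int_0^1\frac{t\,dt}{1+2\eta gt},\qquad \phi(0,g):=0 .
\]
On the range where $\eta\ge0$ and $\theta:=2\eta g\in[-\frac12,\frac12]$, the function $\phi$ is continuous, is nondecreasing in $\eta$, and satisfies
\begin{equation}\label{phi}
\tfrac23\eta g^2\le\phi(\eta,g)\le2\eta g^2\le\tfrac12|g|,\qquad(1+\theta)\,\phi(\eta,g)\le\theta g .
\end{equation}
The first chain follows from the integral formula. The last inequality is $\theta\le(1+\theta)\log(1+\theta)$.

We let step $k$ take time $4\lambda\eta_k$ and follow the vector $-\lambda\log x^k$. For a sequence of runs indexed by $\nu$, a \emph{cluster point} is a subsequential limit of $x_\nu^{k_\nu}$, for any choice of the indices $k_\nu$.

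\begin{lemma}[Plateaus]\label{lem:limit}
Let $0\le H^-\le H^+\le1/M$ be continuous functions on $\R^n_+$. Consider admissible runs with parameters $\lambda_\nu\to0$ and $H^-(x^k)\le\eta_k\le H^+(x^k)$. After passing to a subsequence, there exist
\begin{itemize}
\item times $0=t_0<\dots<t_N<t_{N+1}=\infty$, where $1\le N<|\cV|$,
\item vectors $b=v^{(1)},\dots,v^{(N+1)}=0$ of strictly decreasing norm,
\item nonempty sets $\cX_1,\dots,\cX_{N+1}$ of cluster points, and
\item a Lipschitz function $w:[0,\infty)\to\R^n_+$ with $w(0)=0$,
\end{itemize}
with the following properties. Put $v(t):=v^{(j)}$ on the \emph{plateau} $I_j:=(t_{j-1},t_j)$, and
\[
g(t):=A^\T v(t),\qquad y(t):=\int_0^tv,\qquad s(t):=c+w(t)-A^\T y(t).
\]
\begin{enumerate}
\item[(1)] We have $s\ge0$. On $I_j$ the set $Z_j:=\{i:s_i(t)=0\}$ is constant, and $g_i=0$ for $i\in Z_j$. Every $x\in\cX_j$ is supported in $Z_j$ and satisfies $Ax=b-v^{(j)}$.
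\item[(2)] Almost everywhere on $I_j$, we have $\phi(\inf_{\cX_j}H^-,g_i)\le\dot w_i\le\phi(\sup_{\cX_j}H^+,g_i)$ for all $i$.
\item[(3)] Each run converges to a feasible point $x_\nu^\infty$, and $x^\infty_\nu\to\hat x\in\cX_{N+1}$.
\item[(4)] For every cluster point $x$ there is $1\le j\le N$ with $x\circ s(t_j)=0$ and $\|b-Ax\|_2\le\|v^{(j)}\|_2$.
\end{enumerate}
\end{lemma}

We call $s_i$ the \emph{slack} of variable $i$, since it is the dual slack for the perturbed cost $c+w$. Part (3) implies that, on a fixed instance, all admissible runs converge to feasible points once $\lambda$ is small enough. Part (1) gives $(b-v)^\T v=0$ and $s(t_N)^\T\hat x=0$. So for any optimal solution $x^*$,
\begin{equation}\label{duality}
b^\T y(t)=\int_0^t\|v\|_2^2,\qquad
c^\T\hat x\le(c+w(t_N))^\T\hat x=b^\T y(t_N)\le(c+w(t_N))^\T x^* .
\end{equation}

\begin{example}[Opposite columns]\label{ex:pair}
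Suppose two variables see gradients $g>0$ and $-g$, and let $\theta=2\eta g$. While the slack of the first falls from $D$ to $0$, the slack of the second rises by
\[
D\,\frac{-\log(1-\theta)}{\log(1+\theta)}=D\,(1+\theta+O(\theta^2)).
\]
If the gradients then change sign, the process repeats from the larger value. The errors of successive reversals thus multiply. Both of our lower bounds place a cheap solution on two nearly opposite columns and use the other columns to produce reversals. The rule \eqref{rule} does not react, because the large entries of the cheap solution never appear in the iterates.
\end{example}

\section{Approximation guarantees}

\subsection{General linear programs}

Define the worst-case approximation ratio
\[
\cR(n,\gamma):=\sup_{(A,b,c)}\ \limsup_{\lambda\to0}\ \sup_{\gamma\text{-admissible runs}}\frac{c^\T x^\infty}{\OPT},
\]
where the outer supremum is over instances with at most $n$ variables that satisfy Assumption~\ref{ass}. Our main result bounds it from below, using the stepsizes that the scaled rule prescribes.

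\begin{theorem}[Lower bound]\label{thm:lower}
Let $\gamma\in(0,1]$, $\rho\in[\frac14,\frac12)$, let $d\ge1$ be an integer, and let
\[
1\le K\le\exp\big(10^{-6}(1-2\rho)^4\,\gamma\,(4\rho)^{d/2}\big).
\]
There is an instance satisfying Assumption~\ref{ass}, with $2d+4$ variables and $d+3$ equations, on which GD with $\eta_k=\gamma/M(x^k)$ satisfies
\[
\liminf_{\lambda\to0}\ c^\T x^\infty\ \ge\ e^{-2\gamma}K\cdot\OPT .
\]
\end{theorem}

Gradient flow has limiting ratio $1$ on the same instance. The next theorem shows that the damage cannot grow faster than doubly exponentially, whatever the data.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $\gamma\in(0,1]$. Any family of $\gamma$-admissible runs satisfies
\[
\limsup_{\lambda\to0}\ c^\T x^\infty\ \le\ \exp\big(15\gamma\sqrt{n|\cV|}\big)\cdot\OPT .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
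There is an absolute constant $n_0$ such that for all $n\ge n_0$ and $\gamma\in(0,1]$,
\[
\gamma\,n^{-5}\,2^{n/4}\ \le\ \log\cR(n,\gamma)\ \le\ 15\gamma\sqrt n\,2^{n/2}.
\]
\end{corollary}

\begin{proof}
The upper bound uses $|\cV|\le2^n$. For the lower bound take $d=\lfloor n/2\rfloor-2$ and $1-2\rho=1/d$. Then $(4\rho)^{d/2}\ge2^{d/2-1}$, so $\log\cR(n,\gamma)\ge\gamma(10^{-6}d^{-4}2^{d/2-1}-2)$.
\end{proof}

In particular, $\gamma=\varepsilon2^{-n/2}/(15\sqrt n)$ guarantees ratio $e^\varepsilon$ for $\varepsilon\in(0,1]$, while for large $n$ a guarantee of ratio $2$ forces $\gamma\le n^52^{-n/4}$.

\begin{remark}[Size of the coefficients]\label{rem:bits}
Take $\rho=49/100$, $n=2d+4$, $\gamma=2^{-\lceil n/5\rceil}$ and $K=2^{n+3}$, which is allowed for large $d$. The instance of Appendix~\ref{app:lower} then has rational coefficients with $O(n)$ bits and ratio at least $2^n$. For the largest $K$ and fixed $\gamma$, some coefficients are doubly exponentially large or small. This is unavoidable for the cost range $\max_ic_i/\min_ic_i$ if the stepsize is constant, by Theorem~\ref{thm:constant}(1) below.
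\end{remark}

\subsection{Constant stepsizes and basis pursuit}

Basis pursuit, $\min\|\beta\|_1$ subject to $X\beta=b$ with $X\in\R^{m\times p}$, is the case $A=[X,-X]$, $c=1_{2p}$. Here $\beta$ is the difference of the two halves of $x$, and \eqref{gd} is the usual diagonal linear network with uniform initialization $e^{-1/(2\lambda)}$.

\begin{theorem}[Constant stepsizes]\label{thm:constant}
Let $\gamma\in(0,1]$.
\begin{enumerate}
\item[(1)] Suppose Assumption~\ref{ass} holds, and the runs with a fixed constant stepsize $\eta$ are $\gamma$-admissible for all small $\lambda$. Then for any optimal $x^*$,
\[
\limsup_{\lambda\to0}\ c^\T x^\infty\le\OPT+\tfrac23\gamma\|c\|_1\|x^*\|_\infty .
\]
For basis pursuit this gives $\limsup_{\lambda\to0}\|\beta^\infty\|_1\le(1+\frac43\gamma p)\OPT$.
\item[(2)] Let $\eta=\gamma/200$. For infinitely many $p$ there is a basis pursuit instance with $p$ features, satisfying Assumption~\ref{ass}, with the following properties. The runs with constant stepsize $\eta$ are $\gamma$-admissible for all small $\lambda$. Some interpolator supported on $\{1,2\}$ has $\ell_1$ norm at most $C\gamma^{-5}\log^4p$, where $C$ is an absolute constant. Yet $\hat\beta:=\lim_{\lambda\to0}\beta^\infty$ satisfies
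\[
\hat\beta_1=\hat\beta_2=0,\qquad\hat\beta_i\in[\tfrac12,1]\quad(3\le i\le p).
\]
\end{enumerate}
\end{theorem}

For fixed $\gamma$ the two parts match up to a factor $O(\log^4p)$. The design in part (2) depends on $\eta$ and has columns of unequal norms. The loss decreases at every step, so the failure involves no instability of the iteration.

\appendix

\section{Proof of Lemma~\ref{lem:limit}}

\emph{Compactness.} Regard the quantities of run $\nu$ as step functions $x_\nu(t),v_\nu(t),g_\nu(t),\eta_\nu(t)$ on $[0,\infty)$, where step $k$ lasts $4\lambda_\nu\eta_k$. These durations tend to zero uniformly. Define
\[
y_\nu(t):=\int_0^tv_\nu,\qquad w_\nu(t):=\int_0^t\phi(\eta_\nu,g_\nu),\qquad s_\nu:=c+w_\nu-A^\T y_\nu .
\]
By \eqref{gd}, $s_\nu=-\lambda_\nu\log x^k_\nu$ at the start of step $k$. The iterates are bounded, so the three functions are uniformly Lipschitz. Along a subsequence they converge locally uniformly to $y,w,s$, with $s\ge0$. Moreover,
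\begin{equation}\label{compl}
r_\nu\to t<\infty\ \text{ and }\ x_\nu(r_\nu)\to x\quad\Longrightarrow\quad x\circ s(t)=0 .
\end{equation}
By \eqref{descent}, $\int_0^\infty Q(x_\nu(t))\,dt\le4\lambda_\nu f(u_\nu^0)\to0$. We may therefore assume that $Q(x_\nu(t))\to0$ for all $t$ in a set $G$ of full measure. Then ${\rm dist}(v_\nu(t),\cV)\to0$ for $t\in G$. By Helly's theorem we may also assume that the nonincreasing functions $\|v_\nu(t)\|_2$ converge pointwise.

\emph{The plateaus.} On $G$, the limit of $\|v_\nu(t)\|_2$ is the norm of an element of $\cV$. Being monotone, the limit takes distinct constant values on intervals $I_1,\dots,I_{N+1}$ as in the statement, with $N+1\le|\cV|$. Choose one time in each $G\cap I_j$, and pass to a subsequence along which $x_\nu$ converges at these times. Let $v^{(j)}\in\cV$ be the limiting residuals.

Between any two times in $G\cap I_j$ the decrease of the loss tends to zero. Lemma~\ref{lem:move} then gives $v_\nu(t)\to v^{(j)}$ for all $t\in G\cap I_j$. Hence $y=\int v$. Let $\cX_j$ consist of all subsequential limits of $x_\nu(t)$ with $t\in G\cap I_j$. Continuity and monotonicity of $\phi$ give, for such $t$,
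\[
\phi(\inf\nolimits_{\cX_j}H^-,g_i)\le\liminf_\nu\phi(\eta_\nu,g_{\nu,i})\le\limsup_\nu\phi(\eta_\nu,g_{\nu,i})\le\phi(\sup\nolimits_{\cX_j}H^+,g_i).
\]
Fatou's lemma on subintervals of $I_j$ proves (2).

By (2) and \eqref{phi}, $|\dot s_i+g_i|\le|g_i|/2$. So $s_i$ is constant on $I_j$ if $g_i=0$. Otherwise it is strictly monotone and nonnegative on this open interval, and hence positive. Together with \eqref{compl} this proves (1).

Since $s(0)>0$, we have $Z_1=\emptyset$ and $v^{(1)}=b$. Suppose $v^{(N+1)}\ne0$. On $I_{N+1}$, a feasible $x$ gives $x^\T g=b^\T v=\|v\|_2^2>0$. Then some $g_i$ is positive and $s_i\to-\infty$, a contradiction. So $v^{(N+1)}=0$, $N\ge1$, and $s$ is constant after $t_N$.

\emph{The limits.} Let $\hat x$ be the limit of $x_\nu$ at the chosen time in $I_{N+1}$. It is feasible. By Lemma~\ref{lem:stable}, all later iterates tend to $\hat x$ uniformly as $\nu\to\infty$, and the runs with large $\nu$ converge to feasible points. This proves (3).

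For (4), let $x=\lim x_\nu(r_\nu)$ with $r_\nu\to t\in[0,\infty]$. If $t=0$, then $x=0$ and we take $j=1$. If $t\in(t_{j-1},t_j]$ with $j\le N$, we use \eqref{compl}, part (1) and monotonicity of the loss. If $t>t_N$ we take $j=N$ and argue in the same way, noting that $x=\hat x$ when $t=\infty$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The instance}

Define
\[
\kappa:=1-2\rho,\quad\mu:=\frac{\kappa^2}{25},\quad a:=\rho^{(d+1)/2},\quad T_0:=\frac3{\mu\kappa},\quad\Gamma:=\frac{4T_0}\gamma,\quad\zeta:=\frac{\kappa^2}{48},\quad\vartheta:=\frac{\gamma\kappa^2\mu a}{540}.
\]
Choose $\epsilon>0$ so small that, with $t_*:=8\epsilon/(\kappa\zeta^d)$,
\begin{equation}\label{eps}
\epsilon\le\frac{a\mu\kappa}2,\qquad\epsilon+\frac{t_*}\kappa\le\frac{\kappa\rho^d}2,\qquad\epsilon\Gamma K\le\vartheta a\rho^d .
\end{equation}
One may take $\epsilon=\gamma^2K^{-1}C^{-d}$ for an integer $C$ depending only on $\rho$, which gives the bit bound in Remark~\ref{rem:bits}. Note that $\epsilon\le\min\{a,\frac14\}$ and $t_*\le1$.

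The variables are $x_0$, a pair $x_l^\pm$ for each \emph{level} $l=1,\dots,d$, a pair $q^\pm$, and $z$. Abbreviate
\[
S_l:=x_l^++x_l^-,\qquad\Delta_l:=x_l^+-x_l^-,\qquad P:=q^+-q^-,\qquad\Delta_{d+1}:=P/a .
\]
The rows of $Ax=b$, numbered $0,\dots,d+2$, are
\begin{align*}
\sqrt\mu\,(x_0+\rho\Delta_1)&=\sqrt\mu, &
\rho^{l/2}(S_l+\rho\Delta_{l+1})&=\rho^{l/2}\quad(1\le l\le d),\\
q^+-q^-&=0, & z+\epsilon(q^++q^-)&=1 .
\end{align*}
Let $\xi_0:=2$ and $\xi_l:=\xi_{l-1}-\rho^{l-1}/2\in[1,2]$. The costs are
\[
c_0=4,\quad c_l^+=\rho^l(\epsilon+2\xi_{l-1}),\quad c_l^-=\rho^l\epsilon,\quad c_q^\pm=\epsilon(\Gamma+T_0),\quad c_z=(1-\gamma/2)\Gamma K .
\]
The levels form a Klee--Minty cube in the dual, with weighted rows. The pair $q^\pm$ plays the role of Example~\ref{ex:pair}, and $z$ is an expensive substitute for it.

The columns of $x_0,x_1^+,\dots,x_d^+,q^+,z$ are linearly independent. Setting $x_0=1$, $x_l^\pm=\frac12$ and $q^\pm=(1-z)/(2\epsilon)$ gives a feasible point for each $z\in[0,1]$. So Assumption~\ref{ass} holds, and the choice $z=0$ shows
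\begin{equation}\label{opt}
\OPT\le7+\Gamma+T_0\le(1+\gamma/2)\Gamma .
\end{equation}
We also have $\|b\|_2\le2$ and $L\le\|A\|_F^2\le9$.

Apply Lemma~\ref{lem:limit} to any sequence $\lambda_\nu\to0$, with $H^\pm=\gamma/M$. We will show that $\hat x$ has $z=1$. This proves the theorem, because \eqref{opt} then gives
\[
\frac{c^\T\hat x}{\OPT}\ge\frac{1-\gamma/2}{1+\gamma/2}\,K\ge e^{-2\gamma}K .
\]

\subsection{The state on a plateau}

Put $V_0:=\sqrt\mu\,v_0$ and $V_l:=\rho^{-l/2}v_l$ for $1\le l\le d$. On $I_j$, for any $x\in\cX_j$,
\[
V_0=\mu(1-x_0-\rho\Delta_1),\qquad V_l=1-S_l-\rho\Delta_{l+1},\qquad v_{d+1}=-P,\qquad v_{d+2}\le1 .
\]
The coordinates of $g=A^\T v$ are
\begin{equation}\label{grads}
g_0=V_0,\qquad g_l^\pm=\rho^l(V_l\pm V_{l-1}),\qquad g_q^\pm=\pm(aV_d-P)+\epsilon v_{d+2},\qquad g_z=v_{d+2}.
\end{equation}
Define $Y_l(t):=-\xi_l+\int_0^tV_l$ for $0\le l\le d$, and
\begin{equation}\label{DU}
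U:=2\epsilon\Gamma+w_q^++w_q^-,\qquad D:=s_q^++s_q^-=U+2\epsilon(T_0-y_{d+2}).
\end{equation}
The function $U$ is positive and nondecreasing. Where $D>0$, at most one of $q^\pm$ is nonzero, so $q^++q^-=|v_{d+1}|\le2$. Therefore, on plateaus,
\begin{equation}\label{lastrow}
D>0\quad\Longrightarrow\quad v_{d+2}=0\ \text{ if }s_z=0,\qquad v_{d+2}\in[\tfrac12,1]\ \text{ if }s_z>0 .
\end{equation}

Let $T$ be the smaller of $T_0$ and the first time at which $Y_0=1$. On $[0,T]$ we have $D\ge U>0$, $s_z\ge c_z-T_0>0$ and $s_0\ge1$. So $x_0=z=0$ and $v_{d+2}\in[\frac12,1]$ on every plateau that meets $(0,T)$.

\begin{lemma}\label{lem:state}
On every plateau $I_j$ that meets $(0,T)$:
\begin{enumerate}
\item[(a)] $\mu\kappa\le V_0\le\mu/\kappa$;
\item[(b)] if $\min s_l^\pm=0$ then $|V_l|=|V_{l-1}|$, and otherwise $\kappa\le V_l\le1/\kappa$;
\item[(c)] $|V_l|\le1/\kappa$ for all $l$, and $2\le M\le180/\kappa$ on $\cX_j$.
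\end{enumerate}
\end{lemma}

\begin{proof}
The first case of (b) follows from \eqref{grads} and Lemma~\ref{lem:limit}(1). Fix $x\in\cX_j$. We show by downward induction that
\begin{equation}\label{down}
|\Delta_{l+1}|\le\frac{1+|V_l|}{1-\rho}\qquad(0\le l\le d).
\end{equation}
If $P\ne0$, then one of $g_q^\pm$ vanishes, so $|P|\le a|V_d|+\epsilon\le a(1+|V_d|)$. This gives the case $l=d$. Assume \eqref{down} for some $l\ge1$. Either $S_l=0$, or $|V_l|=|V_{l-1}|$ and
\begin{equation}\label{Sbound}
|\Delta_l|\le S_l\le1+|V_l|+\rho|\Delta_{l+1}|\le\frac{1+|V_{l-1}|}{1-\rho}.
\end{equation}
In both cases \eqref{down} holds for $l-1$.

A real number $V$ with $|V-1|\le\frac\rho{1-\rho}(1+|V|)$ is positive, because $\rho<\frac12$, and hence lies in $[\kappa,1/\kappa]$. By \eqref{down} this applies to $V_0/\mu$, and to $V_l$ whenever $S_l=0$. This proves (a) and (b), which give $|V_l|\le1/\kappa$ by upward induction. The bound on $P$ and \eqref{Sbound} now give $\|x\|_\infty\le4/\kappa$. Finally $\frac12\le g_z\le\|g\|_\infty\le6$, and the bounds on $M$ follow.
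\end{proof}

By (a) and the choice of $T_0$, we have $Y_0(T)=1$, $T\ge3$ and $Y_0(t_*)\le-1$.

\subsection{Exponentially many reversals}

\begin{lemma}\label{lem:tight}
On $[t_*,T]$ we have $\min s_l^\pm=0$ for every level $l$. Consequently $|V_l|=V_0$ almost everywhere on $[t_*,T]$.
\end{lemma}

\begin{proof}
Let $G_l:=\rho^{-l}\min s_l^\pm$ and $\mathcal G:=\sum_{l=1}^d\zeta^lG_l$. Then $\mathcal G$ is Lipschitz and $\mathcal G(0)\le\epsilon$. Consider a plateau meeting $(0,T)$ on which $\mathcal G>0$, and let $l$ be the first level with $G_l>0$. By Lemma~\ref{lem:state}, $|V_{l-1}|=V_0\le\kappa/2$ and $V_l\ge\kappa$. So $g_l^\pm\ge\rho^l\kappa/2$, and $\dot G_l\le-\kappa/4$ by \eqref{phi}. Earlier levels contribute nothing to $\dot{\mathcal G}$. A later level $l'$ has $|g_{l'}^\pm|\le2\rho^{l'}/\kappa$, so $\dot G_{l'}\le3/\kappa$. Hence, almost everywhere on the plateau,
\[
\dot{\mathcal G}\le\zeta^l\Big(-\frac\kappa4+\frac{6\zeta}\kappa\Big)\le-\frac{\kappa\zeta^d}8 .
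\]
So $\mathcal G$ reaches zero by time $t_*$ and stays there until $T$.
\end{proof}

\begin{lemma}\label{lem:tent}
There are times $r_0<r_1<\dots<r_{2^d}$ in $[t_*,T]$ with $(-1)^{i+1}Y_d(r_i)\ge\rho^d$.
\end{lemma}

\begin{proof}
The choice of costs and \eqref{grads} give
\[
\rho^{-l}s_l^\pm=\tfrac12\rho^{l-1}-Y_l\mp Y_{l-1}+\epsilon+\rho^{-l}w_l^\pm .
\]
Before $t_*$ we have $\dot w_l^\pm\le|g_l^\pm|/2\le\rho^l/\kappa$. On $[t_*,T]$, Lemma~\ref{lem:tight} and $M\ge2$ give $\dot w_l^\pm\le(g_l^\pm)^2\le4\rho^{2l}V_0^2$. Since $\int_0^TV_0^2\le3\mu/\kappa$, condition \eqref{eps} shows that on $[0,T]$
\[
0\le\epsilon+\rho^{-l}w_l^\pm\le\epsilon+\frac{t_*}\kappa+\frac{12\mu}{\kappa}\rho^l\le\kappa\rho^l .
\]
By Lemma~\ref{lem:tight}, each level therefore applies an approximate tent map:
\[
0\le Y_l-\big(\tfrac12\rho^{l-1}-|Y_{l-1}|\big)\le\kappa\rho^l\qquad\text{on }[t_*,T].
\]
If $Y_{l-1}=0$, then $Y_l\ge\rho^l$. If $|Y_{l-1}|\ge\rho^{l-1}$, then $Y_l\le-\frac12(1-\kappa)\rho^{l-1}=-\rho^l$.

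Start with the two times $t_*$ and $T$, at which $Y_0\le-1$ and $Y_0=1$. Given $2^{l-1}+1$ times at which $Y_{l-1}$ alternates in sign with $|Y_{l-1}|\ge\rho^{l-1}$, insert a zero of $Y_{l-1}$ between each consecutive pair. At the resulting $2^l+1$ times, $Y_l$ is alternately at most $-\rho^l$ and at least $\rho^l$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:lower}}

We first show that
\begin{equation}\label{amplified}
U(T)\ge2\epsilon\Gamma K .
\end{equation}
Almost everywhere on $[t_*,T]$ we have $a|V_d|\ge a\mu\kappa\ge2\epsilon$. Call a time in $[t_*,T]$ \emph{free} if both $s_q^\pm$ are positive. At almost every free time, $P=0$ and $|g_q^\pm|\ge a\mu\kappa/2$. Lemma~\ref{lem:state}(c) and \eqref{phi} then give
\begin{equation}\label{free}
\dot w_q^\pm\ge\frac23\cdot\frac{\gamma\kappa}{180}\,(g_q^\pm)^2\ge\vartheta|g_q^\pm| .
\end{equation}
Call $[r_i,r_{i+1}]$ \emph{rising} for even $i$ and \emph{falling} for odd $i$.

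\smallskip\noindent
{\bf (Case 1)} Either $s_q^+>0$ throughout some rising interval, or $s_q^->0$ throughout some falling interval. The two situations are symmetric, so consider the first. On a plateau where $s_q^-=0$ we have $g_q^-=0$ and $P\le0$, so $aV_d\le\epsilon$ and hence $V_d<0$. Thus almost every time in the interval with $V_d>0$ is free, and at such times $g_q^+\ge aV_d$. Since $Y_d$ increases by at least $2\rho^d$ over the interval, \eqref{free} and \eqref{eps} give $U(T)\ge2\vartheta a\rho^d\ge2\epsilon\Gamma K$.

\smallskip\noindent
{\bf (Case 2)} Otherwise $s_q^+$ and $s_q^-$ vanish alternately at $2^d$ times, which are distinct because $D>0$. Between two consecutive such times there is an interval $[t',t'']$ with free interior, such that one slack vanishes at $t'$ and the other at $t''$. The latter slack falls from $D(t')\ge U(t')$ to $0$. As $\dot s_i\ge-g_i$, the integral of its $|g_i|$ over $[t',t'']$ is at least $U(t')$. By \eqref{free}, $U(t'')\ge(1+\vartheta)U(t')$. Therefore
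\[
\frac{U(T)}{2\epsilon\Gamma}\ge(1+\vartheta)^{2^d-1}\ge\exp\Big(\frac{2^d\vartheta}4\Big)=\exp\Big(\frac{\gamma\kappa^4\sqrt\rho\,(4\rho)^{d/2}}{54000}\Big)\ge K .
\]
This proves \eqref{amplified}.

\smallskip
Now suppose that $D$ has a first zero $t$, necessarily with $t>T$. Before $t$ we have $g_z\ge0$ by \eqref{lastrow}. Since $M\ge4g_z$, Lemma~\ref{lem:limit}(2) and \eqref{phi} give $\dot w_z\le\gamma g_z/2$. Hence
\[
0\le s_z(t)\le c_z-(1-\gamma/2)\,y_{d+2}(t),
\]
that is, $y_{d+2}(t)\le\Gamma K$. By \eqref{DU} and \eqref{amplified}, $D(t)\ge2\epsilon T_0>0$, a contradiction.

So $D$ is positive at all times, and one of $q^\pm$ vanishes at $\hat x$. The last two equations of the LP then force $q^+=q^-=0$ and $z=1$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Dividing $(A,b)$ by $\sqrt L$ and multiplying the stepsizes by $L$ changes neither the iterates nor admissibility. So assume $L=1$. Apply Lemma~\ref{lem:limit} to a sequence of runs attaining the $\limsup$, with $H^-=0$ and $H^+=\gamma/M$. Let $x^*$ be optimal and put $\Psi(t):=(c+w(t))^\T x^*$. By \eqref{duality},
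\begin{equation}\label{psi}
0\le s(t)^\T x^*\le\Psi(t),\qquad c^\T\hat x\le\Psi(t_N).
\end{equation}

\emph{A bound on the stepsize on each plateau.} Write
\[
g^{(j)}:=A^\T v^{(j)},\qquad h:=\|A^\T b\|_2>0,\qquad E_j:=\|b\|_2^2-\|v^{(j)}\|_2^2,\qquad B_j:=h+E_j/h .
\]
The numbers $B_j$ increase from $B_1=h$. For $x\in\cX_j$ we have $E_j=\|Ax\|_2^2=b^\T Ax\le h\|x\|_2$, and $h\le\|g^{(j)}\|_2+\|x\|_2$. Thus $B_j\le\|g^{(j)}\|_2+2\|x\|_2\le\sqrt n\,M(x)$. Define
\[
M_j:=\max\{4\|g^{(j)}\|_\infty,\ B_j/\sqrt n\},\qquad\theta^{(j)}:=2\gamma g^{(j)}/M_j .
\]
Then $M\ge M_j$ on $\cX_j$, $\|\theta^{(j)}\|_\infty\le\gamma/2$, and $\theta^{(N+1)}=0$.

\emph{A potential that grows only at jumps.} On $I_j$ we have $\dot w_i\le\phi(\gamma/M_j,g_i)$. Since $\dot s_i=\dot w_i-g_i$, the last inequality in \eqref{phi} gives $\dot w_i+\theta_i^{(j)}\dot s_i\le0$. So
\[
\Xi_j(t):=\Psi(t)+\sum_i\theta_i^{(j)}x_i^*s_i(t)
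\]
is nonincreasing on $I_j$. By \eqref{psi}, $\Xi_j\ge\Psi/2$, and hence
\[
\Xi_{j+1}(t_j)\le\big(1+2\|\theta^{(j+1)}-\theta^{(j)}\|_\infty\big)\,\Xi_j(t_j).
\]
We also have $\Xi_1(0)\le(1+\gamma/2)\OPT$ and $\Xi_{N+1}=\Psi$. It follows that
\begin{equation}\label{tv}
\log\frac{c^\T\hat x}\OPT\le\frac\gamma2+2\sum_{j=1}^N\|\theta^{(j+1)}-\theta^{(j)}\|_\infty .
\end{equation}

\emph{The size of the jumps.} If $i\in Z_j$, then $s_i(t_j)=0$, so $g^{(j+1)}_i\le0$ because $s_i$ stays nonnegative. For $x\in\cX_j$ this gives $(b-v^{(j)})^\T v^{(j+1)}=x^\T g^{(j+1)}\le0$. Equivalently, $\|v^{(j+1)}\|_2^2\le(v^{(j)})^\T v^{(j+1)}$. Therefore
\[
\|g^{(j+1)}-g^{(j)}\|_2^2\le\|v^{(j+1)}-v^{(j)}\|_2^2\le E_{j+1}-E_j=h(B_{j+1}-B_j).
\]
In addition,
\[
\|g^{(j)}\|_2\le h+\sqrt{E_j}\le\sqrt{2hB_j},\qquad
|M_{j+1}-M_j|\le4\|g^{(j+1)}-g^{(j)}\|_\infty+\frac{B_{j+1}-B_j}{\sqrt n}.
\]
With $\delta_j:=h/B_j-h/B_{j+1}$, these bounds yield
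\begin{align*}
\Big\|\frac{g^{(j+1)}}{M_{j+1}}-\frac{g^{(j)}}{M_j}\Big\|_\infty
&\le\frac{2\|g^{(j+1)}-g^{(j)}\|_\infty}{M_{j+1}}+\frac{\|g^{(j)}\|_\infty}{M_j}\cdot\frac{B_{j+1}-B_j}{\sqrt n\,M_{j+1}}\\
&\le\frac{2\sqrt{nh(B_{j+1}-B_j)}}{B_{j+1}}+\sqrt{\frac{2nh}{B_j}}\cdot\frac{B_{j+1}-B_j}{B_{j+1}}
\le(2+\sqrt2)\sqrt{n\delta_j}.
\end{align*}
Since $\sum_j\delta_j\le1$, the Cauchy--Schwarz inequality bounds the sum in \eqref{tv} by $7\gamma\sqrt{nN}$. The theorem follows from $1\le N<|\cV|$. \qed

\section{Proof of Theorem~\ref{thm:constant}}

In both parts we apply Lemma~\ref{lem:limit} with $H^\pm=H:=\min\{\eta,\gamma/M\}$.

\subsection{The upper bound}

Admissibility passes to the limit and gives $\eta L\|\hat x\|_\infty\le\gamma/5$. By \eqref{phi} and \eqref{duality},
\[
\|w(t_N)\|_1\le2\eta L\int_0^{t_N}\|v\|_2^2=2\eta L\,(c+w(t_N))^\T\hat x\le\frac{2\gamma}5\big(\|c\|_1+\|w(t_N)\|_1\big).
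\]
So $\|w(t_N)\|_1\le\frac23\gamma\|c\|_1$, and the last inequality in \eqref{duality} proves part (1).

\subsection{The example}

Fix an integer $J\ge4$ and put $a:=1/(2\sqrt J)$, $\delta:=\eta a/12$ and $\epsilon:=\eta a^2/(12J)$. Let $\tau_0:=0$, and for $1\le j\le J$ define
\[
\tau_j-\tau_{j-1}:=2(1+\delta)^{j-1}=2+\delta\tau_{j-1},\qquad\ell_j:=\frac{e^{2\eta/\tau_j}-1}{2\eta},\qquad K_j:=\lceil1/\ell_j\rceil .
\]
Then $\ell_j\le2/\tau_j\le1$ and $K_j\ell_j\in[1,2]$. Let $h_j\in\R^J$ be the indicator vector of $\{j,\dots,J\}$, with $h_{J+1}=0$. Define $\sigma\in\R^J$ by $\sigma^\T h_j=(-1)^ja$ for $j\le J$. Its entries are at most $2a$ in absolute value, so $\|\sigma\|_2\le1$.

Take $b:=1_J$. The first two columns of $X$ are $\epsilon b\pm\sigma$. They are followed, for each $j$, by $K_j$ copies of $\ell_je_j$, where $e_j$ is the $j$th unit vector. We call these copies \emph{group $j$}; their negatives in $A=[X,-X]$ do not belong to the group. Assumption~\ref{ass} holds. Moreover $\|A^\T h_j\|_\infty\le1$ and
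\[
L=2\,\big\|2\epsilon^2bb^\T+2\sigma\sigma^\T+{\rm diag}(K_j\ell_j^2)\big\|_2\le10 .
\]
Giving weight $1/(2\epsilon)$ to each of the first two columns interpolates $b$, with $\ell_1$ norm $1/\epsilon=48J^2/\eta$. Since $p\ge K_J\ge(1+\delta)^{J-1}\ge\exp(\eta\sqrt J/96)$, this norm is at most $C\gamma^{-5}\log^4p$.

We analyze the runs with $\eta_k=H(x^k)$, and show at the end that their stepsizes are constant. By symmetry, all iterates and cluster points are constant on each group.

\emph{The plateaus.} We prove by induction on $j\le J$ that $v^{(j)}=h_j$, that $H=\eta$ on $\cX_j$, that $t_j=\tau_j$, and that $s(t_j)$ vanishes exactly on groups $1,\dots,j$. The last two statements hold for $j=0$. Assume the claim for all indices below $j$.

By continuity, $Z_j$ is contained in groups $1,\dots,j-1$, so $v^{(j)}_l=1$ for $l\ge j$. For $l<j$, group $l$ must meet $Z_j$, since otherwise $v_l^{(j)}=1$ and its slacks would become negative. So $v_l^{(j)}=0$, and $v^{(j)}=h_j$. The points of $\cX_j$ have entries at most $1$. Thus $M\le50$ and $H=\eta$ on $\cX_j$.

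For $t\le t_j$ and $l\ge j$, the slacks in group $l$ now equal
\[
1-t\,\frac{\log(1+2\eta\ell_l)}{2\eta}=1-\frac t{\tau_l}.
\]
In particular $t_j\le\tau_j$. The negatives of the group columns have $g_i\le0$, so their slacks are at least $1$.

It remains to consider the four columns $\pm\epsilon b\pm\sigma$. Up to time $t_j$ they have $|g_i|\ge a-\epsilon J\ge a/2$, so $w_i(t)\ge\eta a^2t/6$ by \eqref{phi}. The quantity $\sigma^\T v$ alternates between $-a$ and $a$ on intervals of increasing length. Hence for $t\in[\tau_{j-1},t_j]$,
\[
|\sigma^\T y(t)|\le a(\tau_j-\tau_{j-1})\le\frac12+\frac{\eta a^2t}{12},\qquad\epsilon|b^\T y(t)|\le\epsilon Jt=\frac{\eta a^2t}{12}.
\]
So these four slacks are at least $\frac12$.

If $t_j<\tau_j$, then $s(t_j)$ still vanishes exactly on groups $1,\dots,j-1$. The argument above would then give $v^{(j+1)}=h_j=v^{(j)}$, which is impossible. So $t_j=\tau_j$, and the induction is complete. The same argument gives $v^{(J+1)}=0$. Thus $N=J$, and $\hat x$ equals $1/(K_j\ell_j)\in[\frac12,1]$ on group $j$ and zero elsewhere. This limit does not depend on the subsequence.

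\emph{The stepsizes are constant.} By Lemma~\ref{lem:limit}(4), any cluster point $x$ is supported on groups $1,\dots,j$ and has $\|b-Ax\|_2\le\|h_j\|_2$, for some $j\le J$. Then $b-Ax=h_{j+1}+r$, where $r$ is supported on $\{1,\dots,j\}$ and $\|r\|_2\le1$. It follows that $\|x\|_\infty\le2$ and $\|A^\T(b-Ax)\|_\infty\le1+\sqrt{10}$. So $M(x)\le100$.

If runs with arbitrarily small $\lambda$ had an iterate with $M\ge200$, the above analysis of those runs would produce a cluster point with $M\ge200$, a contradiction. Hence for small $\lambda$ we have $M(x^k)<200=\gamma/\eta$ for all $k$. That is, $\eta_k=\eta$ for all $k$, and the constant stepsize run is $\gamma$-admissible. \qed

\section{Technical results}

\begin{lemma}\label{lem:move}
There are $\delta,\delta'>0$, depending only on $A$ and $b$, with the following property. If $k<l$ and the residuals $v^k,v^l$ of an admissible run lie in the open $\delta$-balls around two different points of $\cV$, then $f(u^k)-f(u^l)\ge\delta'$.
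\end{lemma}

\begin{proof}
Let $4\delta$ be the smallest distance between points of $\cV$. By \eqref{gd} and boundedness of the iterates, $\|v^{i+1}-v^i\|_2\le C\eta_i\sqrt{Q(x^i)}$ for a constant $C=C(A,b)$. With \eqref{descent} this gives
\begin{equation}\label{length}
f(u^i)-f(u^{i+1})\ge C^{-1}\sqrt{Q(x^i)}\,\|v^{i+1}-v^i\|_2 .
\end{equation}
There is $Q_0>0$ such that $Q(x^i)\ge Q_0$ in each of two situations. The first is when $v^i$ lies in none of the balls, by compactness. The second is when $\|v^{i+1}-v^i\|_2\ge\delta$, because the stepsizes are bounded above.

Between $k$ and $l$ there is a block of steps that starts in one ball, ends in another, and has no intermediate iterate in any ball. Its total length is at least $2\delta$. Discard the first step if it is shorter than $\delta$. All remaining steps have $Q\ge Q_0$, so \eqref{length} gives the claim with $\delta'=\delta\sqrt{Q_0}/C$.
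\end{proof}

The last lemma is a local form of a standard Bregman divergence argument; compare \cite{even,malitsky}.

\begin{lemma}\label{lem:stable}
Let $z$ be feasible and let $\mathcal U$ be a neighborhood of $z$. There is a neighborhood $\mathcal U'$ of $z$ such that every admissible run that enters $\mathcal U'$ stays in $\mathcal U$ afterwards and converges to a feasible point.
\end{lemma}

\begin{proof}
Since $z\ne0$, we may shrink $\mathcal U$ so that $\|z\|_\infty\le\frac32\|x\|_\infty$ on it. For $x>0$ let
\[
D_z(x):=\sum_i\big(z_i\log(z_i/x_i)-z_i+x_i\big).
\]
This tends to zero if and only if $x\to z$. So some sublevel set of $D_z$ lies in $\mathcal U$ and contains all positive points of a neighborhood $\mathcal U'$ of $z$. If $x^k\in\mathcal U$ and $\theta=2\eta_kg^k$, then
\begin{align*}
D_z(x^{k+1})-D_z(x^k)&=2\theta^\T(x^k-z)+\sum_i\Big(2z_i\big(\theta_i-\log(1+\theta_i)\big)+x_i^k\theta_i^2\Big)\\
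&\le-4\eta_k\|v^k\|_2^2\,\Big(1-\eta_kL\big(2\|z\|_\infty+\|x^k\|_\infty\big)\Big)\le-\tfrac45\eta_k\|v^k\|_2^2 .
\end{align*}
So the run never leaves the sublevel set. Also $v^k\to0$, because $\inf_k\eta_k>0$. Any limit point $z'$ of the run is therefore feasible. Applying what we have just shown to $z'$ and arbitrarily small neighborhoods gives $x^k\to z'$.
\end{proof}

\end{document}
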